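\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}

\begin{document}

\title{Phase Retrieval of Quaternion and Multichannel Signals from One Fourier Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a vector-valued signal can be recovered from a single Fourier intensity pattern, with no mask and no reference signal. Suppose that $p$ real and $q$ complex channels are supported on a large cube in dimension $D\geq2$, and that only the sum of their Fourier intensities is observed. We prove that almost every signal is determined up to trivial ambiguities if $p<2^{D-1}$ and $p+2q<2^D$, and that almost no signal is determined otherwise. This extends Hayes' uniqueness theorem to any number of channels. In the plane exactly one multichannel case satisfies the criterion, namely pure quaternion signals, or color images. For this case we give a direct proof for all sizes from $5\times5$ on, and show that $3d$ frequency samples suffice for $d$ pixels. For the two-sided quaternion Fourier transform, almost every large color image shares its magnitude with exactly fifteen others. The general proof reduces the identifiability of sums of squares to the Freiman--Bilu theorem on sumsets. It also shows that generic sums of squares of forms of large degree are identifiable at every subgeneric rank.
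\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{quaternion} carries four real numbers, and a pure quaternion carries three. A color image can therefore be stored as one array of pure quaternions, and the quaternion Fourier transform (QFT) assigns to it one spectrum instead of three. Both the two-sided QFT \cite{sangwine} and the one-sided QFT \cite{ell} are used for this purpose.

Quaternion phase retrieval (QPR) asks for a quaternion signal given the magnitudes of its linear measurements. Chen and Ng \cite{chenng} proved that $O(d)$ quaternion Gaussian measurements determine all signals of length $d$, analyzed a quaternion Wirtinger flow, and observed that a pure quaternion prior improves recovery. They asked for a Fourier-type measurement scheme, and for a better understanding of when the quaternion model is preferable. Later work developed further algorithms for Gaussian measurements \cite{hulian}, and reported experiments with the two-sided QFT and several random masks \cite{jacome,mishra}. The more basic question of what the magnitude of the QFT determines by itself appears to be unanswered.

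For scalar signals the answer is classical. In dimension $D\geq2$, almost every finitely supported real or complex signal is determined by its Fourier magnitude up to trivial ambiguities \cite{bruck,hayes}. The reason is that the intensity is a product of two polynomials, which are generically irreducible.

With several channels the intensity is a sum of such products, and factorization gives no information. Sums of this kind also arise in diffraction imaging of incoherent mixtures \cite{thibault}. There, uniqueness is assessed through the \emph{constraint ratio} of Elser and Millane \cite{elser}, the number of independent data divided by the number of unknowns. For $q$ complex objects on a large cube it is about $2^{D-1}/q$. Millane and Chen \cite{millane} studied multiple objects using this ratio and simulations, and noted that objects with identical supports can admit several solutions even when the ratio is favorable. A count of equations can prove non-uniqueness, but it cannot prove uniqueness.

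The closest rigorous result that we know is algebraic. Ottaviani and Turatti \cite{ot} proved that a generic sum of $r\leq D+1$ squares of forms in $D+1$ variables has a unique decomposition up to $\mathrm{O}(r)$, apart from low-degree exceptions, and they checked finitely many further cases by computer. In large degree, counting allows all $r<2^D$ \cite{fos}.

This paper proves the sharp uniqueness criterion and describes all ambiguities. The results are the following.
\begin{itemize}
\item (Sharp Threshold)\textbf{.} On large cubes, $p$ real and $q$ complex channels are generically identifiable from their total intensity if and only if $p<2^{D-1}$ and $p+2q<2^D$ (Theorem \ref{thm:main}). Hence quaternion signals are identifiable from one QFT magnitude exactly when $D\geq3$ (Corollary \ref{cor:quat}).

\item (Sums of Squares)\textbf{.} The underlying result concerns polynomials with prescribed supports (Theorem \ref{thm:sos}). For forms of large degree, it extends the range $r\leq D+1$ of \cite{ot} to the optimal range $r<2^D$ (Corollary \ref{cor:forms}).

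\item (Color Images)\textbf{.} Almost every color image with at least five rows and five columns is identifiable from its one-sided QFT magnitude, whereas almost no general quaternion image is (Theorem \ref{thm:color}). Thus the pure quaternion prior decides whether the problem has a unique solution. With the two-sided QFT the ambiguity of large color images is finite (Theorem \ref{thm:two}).
\end{itemize}

The main new ingredient is a link to additive combinatorics. Any second solution lies in certain linear spaces of polynomials, and these spaces have few independent products. Their leading exponents therefore form sets with small sumsets. By the Freiman--Bilu theorem, a set with doubling constant below $2^D$ is essentially of dimension less than $D$. This is the same number $2^D$ that appears in the count of equations, which is why the argument reaches the sharp threshold.

Section \ref{sec:pre} fixes notation and states the tools. Section \ref{sec:main} proves the threshold. Section \ref{sec:color} treats color images of explicit size, and Section \ref{sec:two} treats the two-sided transform. Section \ref{sec:end} discusses limitations. Two combinatorial lemmas are proved in the Appendix.

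\section{Notations and Preliminaries}\label{sec:pre}
As in \cite{chenng}, $\Q$ denotes the quaternions and $\Q_p$ the pure quaternions. We write $[r]=\{1,\dots,r\}$, and $A+B$ for the set of sums of elements of $A$ and $B$. Throughout, $D\geq2$.

A property of points in a complex vector space is \emph{generic} if it holds outside a proper algebraic subset. It then holds for Lebesgue almost every real point. A constructible property that holds on a Euclidean open set is generic.

\subsection{Fourier Transforms as Polynomials}
For a finite set $K\subset\Z^D$, let $V(K)$ be the complex span of the monomials $t^\alpha$, $\alpha\in K$. Let $\Gamma=\{0,\dots,m\}^D$, let $d=|\Gamma|$, and let $V=V(\Gamma)$. Write $V=V^+\oplus V^-$ for the splitting into even and odd polynomials under $t\mapsto-t$.

With $c$ the center of $\Gamma$, the Fourier transform of $\bm b\in\C^\Gamma$ is
\[
\widehat{\bm b}(\omega)=\sum_{k\in\Gamma}b_ke^{-\ii(k-c)\cdot\omega}.
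\]
Centering does not change the magnitude. Put $t_l=\tan(\omega_l/2)$ and $\gamma(\omega)=\prod_l\cos^m(\omega_l/2)$. In each coordinate,
\[
e^{-\ii(k_l-m/2)\omega_l}=\cos^m(\omega_l/2)\,(1+\ii t_l)^{m-k_l}(1-\ii t_l)^{k_l}.
\]
So $\bm b\mapsto\widehat{\bm b}/\gamma$ is a linear bijection from $\C^\Gamma$ to $V$. For a complex array $\bm b$ and a real array $\bm a$ we thus have
\begin{equation}\label{eq:param}
\widehat{\bm b}=\gamma\,(P+\ii Q),\qquad \widehat{\bm a}=\gamma\,(f^++\ii f^-),
\end{equation}
where $P,Q\in V$ and $f^\pm\in V^\pm$ range over all polynomials with real coefficients. The same applies to rectangular boxes, with $m$ replaced by $m_l$ in coordinate $l$.

\subsection{The One-Sided Quaternion Fourier Transform}
Fix orthogonal unit pure quaternions $\mathtt u,\mathtt v$. The left-sided QFT of $\bm x\in\Q^\Gamma$ with axis $\mathtt u$ is
\[
\mathcal F\bm x(\omega)=\sum_{k\in\Gamma}e^{-\mathtt u(k-c)\cdot\omega}\,\mathtt x_k.
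\]
Identify $\R+\R\mathtt u$ with $\C$ and, following \cite{ell}, write $\bm x=\bm b_1+\bm b_2\mathtt v$ with complex arrays $\bm b_1,\bm b_2$. Since $\C$ and $\C\mathtt v$ are orthogonal,
\begin{equation}\label{eq:qft}
|\mathcal F\bm x|^2=|\widehat{\bm b}_1|^2+|\widehat{\bm b}_2|^2.
\end{equation}
The signal is pure exactly when $\bm b_1=\bm a\mathtt u$ with $\bm a$ real. For the gray axis $\mathtt u=(\ii+\jj+\kk)/\sqrt3$, the array $\bm a$ is the luminance and $\bm b_2$ is the chrominance.

\subsection{Tools from Additive Combinatorics and Geometry}
A \emph{progression} of dimension $j$ and size $L_1\cdots L_j$ is a translate of a set $\{\sum_{l=1}^jx_l\beta_l: x_l\in\Z,\ 0\leq x_l<L_l\}$ with $\beta_l\in\Z^D$. If $\Pi$ is such a progression, then $\Pi+\Pi$ and $\Pi-\Pi$ are each covered by $2^j$ translates of $\Pi$.

\begin{pro}[Freiman--Bilu theorem {\cite[Theorem 1.7]{gt}}]\label{pro:fb}
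Let $A\subset\Z^D$ be finite and nonempty with $|A+A|\leq\sigma|A|$, and let $0<\epsilon\leq1$. Then $A$ is covered by at most $C(\sigma,\epsilon)$ translates of a progression of dimension at most $\lfloor\log_2\sigma+\epsilon\rfloor$ and size at most $|A|$.
\end{pro}

\begin{pro}[{\cite[Chapters 2 and 5]{tv}}]\label{pro:ruzsa}
Let $A,B\subset\Z^D$ be finite and nonempty. Then $|A+B|\geq|A|+|B|-1$. Moreover, $A$ is covered by at most $|A+B|/|B|$ translates of $B-B$ (Ruzsa's covering lemma).
\end{pro}

\begin{pro}[General position theorem {\cite[Chapter III, \S1]{acgh}}]\label{pro:gp}
Let $X\subset\mathbb P^N$, $N\geq2$, be an irreducible complex curve of degree $\delta$ that lies in no hyperplane. A generic hyperplane meets $X$ in $\delta$ distinct points, any $N$ of which are linearly independent.
\end{pro}

\section{The Threshold for Multichannel Signals}\label{sec:main}

\subsection{The Trivial Ambiguity}
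Let $\bm x=(\bm a_1,\dots,\bm a_p,\bm b_1,\dots,\bm b_q)$ consist of $p$ real and $q$ complex arrays on $\Gamma$. We observe
\[
I_{\bm x}=\sum_{i=1}^p|\widehat{\bm a}_i|^2+\sum_{i=1}^q|\widehat{\bm b}_i|^2,
\]
or equivalently its values on the discrete Fourier grid with $2m+1$ points per axis. By \eqref{eq:param},
\begin{equation}\label{eq:sos}
I_{\bm x}/\gamma^2=\sum_{i=1}^p(f_i^+)^2+\sum_{i=1}^p(f_i^-)^2+\sum_{i=1}^q(P_i^2+Q_i^2).
\end{equation}
The group $\mathcal G=\mathrm O(p)\times\mathrm O(p)\times\mathrm O(2q)$ acts on these three lists of polynomials. It therefore acts linearly on signals and preserves $I_{\bm x}$. For one complex channel this is the global phase and the conjugate flip. For one real channel it is the sign and the flip.

We call $\bm x$ \emph{identifiable} if every signal $\bm y$ of the same type with $I_{\bm y}=I_{\bm x}$ lies in $\mathcal G\bm x$.

\begin{theorem}\label{thm:main}
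Let $D\geq2$ and $p+q\geq1$. The following holds for all $m\geq m_0(D,p,q)$.

\noindent{\rm(a)} If $p<2^{D-1}$ and $p+2q<2^D$, then almost every signal is identifiable.

\noindent{\rm(b)} Otherwise almost no signal is identifiable.
\end{theorem}

For $D=2$ the identifiable types $(p,q)$ are $(1,0)$, $(0,1)$ and $(1,1)$. The first two are Hayes' theorem. By \eqref{eq:qft}, pure quaternion signals have type $(1,1)$ and general quaternion signals have type $(0,2)$.

\begin{cor}\label{cor:quat}
On large cubes, almost every pure quaternion signal is identifiable from $|\mathcal F\bm x|$ in every dimension $D\geq2$. For general quaternion signals this holds if and only if $D\geq3$.
\end{cor}

We first prove a theorem about sums of squares, and deduce Theorem \ref{thm:main} at the end of the section.

\subsection{Identifiability of Sums of Squares}
Given finite sets $K_1,\dots,K_r\subset\Z^D$, put
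\[
V_i=V(K_i),\qquad U=\bigoplus_{i=1}^rV_i,\qquad \Phi(f)=\sum_{i=1}^rf_i^2\quad(f\in U).
\]
We fix $D$ and $r$, and let the supports depend on a parameter $m\to\infty$.

\begin{con}[Support Condition]\label{con:supp}
There is a $D$-dimensional lattice polytope $\Delta$ such that $K_i\subset m\Delta$ and $|K_i|=\Omega(m^D)$. The number of points of $K_i$ on each facet of $m\Delta$ tends to infinity. For all $i,j$ and large $m$, either $K_j\subset K_i$ or $|K_j\setminus K_i|\geq r$.
\end{con}

\begin{con}[Redundancy Condition]\label{con:room}
One of the following holds.

\noindent{\rm(i)} $r<2^D$.

\noindent{\rm(ii)} $r<2^{D+1}$, and for each $i$ there are $f\in U$ and $w\in V_i$ such that the map $(h,g)\mapsto\sum_jf_jh_j+wg$ on $U\oplus V_i$ has a kernel of dimension $o(m^D)$.
\end{con}

\begin{theorem}\label{thm:sos}
Assume Conditions \ref{con:supp} and \ref{con:room}. Let $m$ be sufficiently large and let $f\in U$ be generic. Then every $g\in U$ with $\Phi(g)=\Phi(f)$ has the form $g=\bm Cf$, where $\bm C\in\C^{r\times r}$ satisfies $\bm C^\top\bm C=\bm I$, and $C_{ij}=0$ unless $K_i=K_j$. If $f$ and $g$ have real coefficients, then $\bm C$ is real.
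\end{theorem}

Taking $\Delta$ to be the standard simplex and $K_i=m\Delta\cap\Z^D$ gives the following.

\begin{cor}\label{cor:forms}
Let $r<2^D$ and $m\geq m_0(D)$. A sum of $r$ squares of generic forms of degree $m$ in $D+1$ variables has a unique such decomposition up to $\mathrm O(r,\C)$.
\end{cor}

The proof of Theorem \ref{thm:sos} has three parts. We confine all solutions to linear spaces $N_i$, show that these spaces have bounded dimension, and then show that they lie in the span of $f_1,\dots,f_r$.

\subsubsection{Contact Spaces}
Define
\[
T_f=\sum_jf_jV_j,\qquad N_i(f)=\{g\in V_i: gV_i\subset T_f\}.
\]
Note that $f_i\in N_i(f)$. On the open set where $\dim T_f$ is maximal, $N_i(f)$ is the kernel of a map of vector bundles. So for generic $f$ it has constant dimension $s_i$ and varies holomorphically. Put $s=\sum_is_i$.

\begin{lem}\label{lem:contact}
For arbitrary finite supports $K_i$ and generic $f$, the following hold.

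\noindent{\rm(a)} If $\Phi(g)=\Phi(f)$, then $g_i\in N_i(f)$ for all $i$.

\noindent{\rm(b)} Every product of two elements of $N_i(f)$ lies in $\sum_jf_jN_j(f)$.
\end{lem}

\begin{proof}
Let $B(g,h)=\sum_ig_ih_i$. Then $T_f=B(f,U)$ is the image of the differential of $\Phi$ at $f$, and
\[
N(f):=\bigoplus_iN_i(f)=\{g\in U:B(g,U)\subset T_f\}.
\]

(a) By generic smoothness, $\Phi(f)$ is a smooth point of the Zariski closure of $\Phi(U)$, with tangent space $T_f$. If $\Phi(g)=\Phi(f)$, the differential at $g$ maps into this tangent space. Hence $g\in N(f)$.

(b) Let $g,h$ be holomorphic sections of $N$ near a generic point. We have $B(g,h)\in T_f$, and $B(f,\cdot)$ has constant rank. So there is a holomorphic $U$-valued function $u$ with $B(g,h)=B(f,u)$. Differentiating in any direction $w\in U$ gives
\[
B(w,u)=B(\partial_wg,h)+B(g,\partial_wh)-B(f,\partial_wu)\in T_f.
\]
Hence $u\in N(f)$. Now take $g,h$ in the $i$-th summand.
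\end{proof}

\begin{rem}
The spaces $N_i$ are tangential contact loci in the sense of \cite{cc}. They were used for sums of squares in \cite{ot}, and part (a) is standard. Part (b) is an infinitesimal form of the classical linearity of the fibers of a Gauss map. In \cite{ot} the contact locus is computed at an explicit example where $\dim T_f$ is maximal. Our argument needs no such example.
\end{rem}

\begin{lem}\label{lem:degen}
For any $\alpha_i\in K_i$ there are sets $A_i\subset K_i$ such that
\begin{equation}\label{eq:small}
\alpha_i\in A_i,\qquad |A_i|=s_i,\qquad \Big|\bigcup_{i=1}^r(A_i+A_i)\Big|\leq s.
\end{equation}
Under Condition \ref{con:room}{\rm(ii)}, we also have $s=o(m^D)$.
\end{lem}

\begin{proof}
Consider the tuples $(f,W_1,\dots,W_r)$ in which $W_i\subset V_i$ is an $s_i$-dimensional subspace containing $f_i$, and the products $W_iW_i$, $i\in[r]$, together span a space of dimension at most $s$. They form a Zariski closed subset of the product of $U$ with Grassmannians. Its projection to $U$ is closed, and contains the generic points by Lemma \ref{lem:contact}(b). So the projection is all of $U$.

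Choose such subspaces for $f_i=t^{\alpha_i}$, and let $A_i$ be the set of lexicographically leading exponents of nonzero elements of $W_i$. Leading exponents add under multiplication, and polynomials with distinct leading exponents are independent. This gives \eqref{eq:small}.

For the last claim, keep $w$ from Condition \ref{con:room}(ii) and let $f$ be generic. The kernel does not become larger. Its projection to $V_i$ contains $N_i(f)$, because $wN_i(f)\subset T_f$.
\end{proof}

\subsubsection{Bounding the Contact Spaces}

\begin{lem}\label{lem:bounded}
Under Conditions \ref{con:supp} and \ref{con:room}, $s$ is bounded as $m\to\infty$.
\end{lem}

\begin{proof}
Suppose that $s\to\infty$ along a subsequence. Put $\lambda=s^{1/2}$ in case (i) of Condition \ref{con:room}, and $\lambda=\min\{s,m^D/s\}^{1/2}$ in case (ii). Then $\lambda\to\infty$ and $\lambda=o(s)$. In case (ii), also $\lambda s=o(m^D)$. Choose the $\alpha_i$ by Lemma \ref{lem:points}, and then the $A_i$ by Lemma \ref{lem:degen}.

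Fix a nonprincipal ultrafilter on the subsequence. For the rest of the proof, sets and vectors are sequences indexed by $m$. Limits and $O(\cdot)$ are taken along the ultrafilter, and statements about sequences are meant for a set of $m$ in the ultrafilter.

Define the \emph{mass} of $B$ by $\mu(B)=\lim|B|/s$. We claim that for every nonempty set $J$ of indices $i$ with $\mu(A_i)>0$,
\begin{equation}\label{eq:claim}
\mu\Big(\bigcup_{i\in J}(A_i+A_i)\Big)>\sum_{i\in J}\mu(A_i).
\end{equation}
When $J$ contains all such indices, the right side is $1$, which contradicts \eqref{eq:small}. We prove \eqref{eq:claim} by induction on $|J|$. Relabel so that $1\in J$ and $A_1$ has the largest mass within $J$.

\emph{Step 1: a progression of least dimension.}
Each $A_i$, $i\in J$, has bounded doubling constant. By Proposition \ref{pro:fb} it is covered by $O(1)$ translates of a progression of bounded dimension and size at most $s$. In particular,
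\begin{equation}\label{eq:triple}
|A_i+A_i+A_i|=O(s).
\end{equation}
Let $j$ be the least integer such that $A_1$ is covered by $O(1)$ translates of a progression
\[
\Pi=\Big\{\sum_{l=1}^jx_l\beta_l:0\leq x_l<L_l\Big\}\quad\text{with}\quad L_1\cdots L_j=O(s).
\]
Since $|A_1|\to\infty$, we have $j\geq1$. Minimality implies that
\begin{equation}\label{eq:bm}
\mu(B+B)\geq2^j\mu(B)\quad\text{for every }B\subset A_1.
\end{equation}
Indeed, if this fails, then $\mu(B)>0$ and $|B+B|\leq\sigma|B|$ for a fixed $\sigma<2^j$. Proposition \ref{pro:fb} with a small $\epsilon$ covers $B$ by $O(1)$ translates of a progression $\Pi'$ of dimension less than $j$ and size at most $s$. As $|A_1+B|\leq s=O(|B|)$, Proposition \ref{pro:ruzsa} covers $A_1$ by $O(1)$ translates of $B-B$, hence of $\Pi'$. This contradicts the choice of $j$.

If $2^j>r$, then \eqref{eq:bm} with $B=A_1$ already gives \eqref{eq:claim}. So assume $2^j\leq r$. Then $j\leq D$, and $j=D$ can occur only in case (ii).

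\emph{Step 2: reduction to one progression.}
Let $J_1$ consist of the $i\in J$ for which $A_i$ is covered by $O(1)$ translates of $\Pi$. Suppose that $i\in J$ and that $A_i+A_i$ meets a translate of $\Pi$ in a set $B$ of positive mass. Then $|A_i+B|=O(|B|)$ by \eqref{eq:triple}, and $B-B\subset\Pi-\Pi$. Proposition \ref{pro:ruzsa} gives $i\in J_1$.

The sumsets indexed by $J_1$ are covered by $O(1)$ translates of $\Pi$. They therefore meet those indexed by $J\setminus J_1$ in a set of mass zero. By the induction hypothesis, it suffices to prove \eqref{eq:claim} for $J_1$. Relabel so that $J_1=[r']$ and the masses $\mu_i=\mu(A_i)$ are nonincreasing on $J_1$.

\emph{Step 3: relations modulo the progression.}
Let $G$ be the group of sequences in $\Z^D$, identified along the ultrafilter. Let $H$ be the subgroup of those $h$ for which
\[
Mh=\sum_{l=1}^jx_l\beta_l
\]
with a fixed positive integer $M$ and integers $x_l=O(L_l)$. The group $G/H$ is torsion-free, so it embeds in the real vector space $E=(G/H)\otimes\R$. Let $\ell$ be the rank of $\{\xi\in\Z^r:\sum_i\xi_i\alpha_i\in H\}$. We show that
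\begin{equation}\label{eq:ell}
\ell<2^j-1.
\end{equation}

Take $\ell$ independent such relations, and let $v_1,\dots,v_\ell\in H$ be the corresponding combinations of the $\alpha_i$. They lie in the real span of $\beta_1,\dots,\beta_j$.

If $j=1$ and $\ell\geq1$, then $\beta_1$ is parallel to $v_1\neq0$. Lemma \ref{lem:points}(b) gives $|A_1|=O(\lambda)=o(s)$, which is false. So $\ell=0$ when $j=1$.

If $2\leq j<D$, Lemma \ref{lem:points}(a) gives $\ell\leq j$.

If $j=D$ and $\ell\geq D+1$, write $Mv_k=\sum_lx_{kl}\beta_l$ for $k\leq D+1$, and let $\Lambda$ be the lattice generated by these $v_k$. The lattice generated by the $\beta_l$ contains $M\Lambda$, so $|\det(\beta_1,\dots,\beta_D)|\leq M^D[\Z^D:\Lambda]$. Therefore
\[
|\det(v_1,\dots,v_D)|\leq\big|\det(x_{kl})_{k,l\leq D}\big|\,[\Z^D:\Lambda]=O(s)\,[\Z^D:\Lambda].
\]
Lemma \ref{lem:points}(c) now gives $m^D=O(\lambda s)$, which is false in case (ii). So again $\ell\leq j$. Since $j<2^j-1$ for $j\geq2$, \eqref{eq:ell} follows.

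\emph{Step 4: counting sums.}
For $i\in[r']$, partition $A_i$ into $O(1)$ nonempty pieces, each inside a translate of $\Pi$. All sequences chosen from one piece have the same class in $G/H$. Merging pieces of equal class gives a partition
\[
A_i=\bigsqcup_{x\in X_i}A_{i,x},
\]
where $X_i\subset E$ is finite and contains the class of $\alpha_i$. Give $x\in X_i$ the weight $\mu(A_{i,x})$, which may be zero.

For $z\in\bigcup_i(X_i+X_i)$, let $\nu(z)$ be the largest value of $\mu(A_{i,x}+A_{i,y})$ over all $i\in[r']$ and $x,y\in X_i$ with $x+y=z$. Sumsets of different classes are disjoint. So the left side of \eqref{eq:claim} for $J_1$ is at least $\sum_z\nu(z)$. Proposition \ref{pro:ruzsa} and \eqref{eq:bm} give
\[
\nu(x+y)\geq\mu(A_{i,x})+\mu(A_{i,y})\quad(x,y\in X_i),\qquad \nu(2x)\geq2^j\mu(A_{1,x})\quad(x\in X_1).
\]

Let $F_i=\spn(X_1\cup\dots\cup X_i)$ and $\delta_i=\dim F_i$. As $F_i$ contains the classes of $\alpha_1,\dots,\alpha_i$, we have $\delta_i\geq i-\ell$. The sets $X_1+X_1$ and $(X_i+X_i)\setminus F_{i-1}$, $i\geq2$, are pairwise disjoint. Apply Lemma \ref{lem:freiman}(b) to the first and Lemma \ref{lem:freiman}(a) to the others. With $\mu_{r'+1}:=0$, summation by parts gives
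\begin{align*}
\sum_z\nu(z)&\geq(\delta_1-1+2^j)\mu_1+\sum_{i=2}^{r'}(\delta_i-\delta_{i-1})\mu_i\\
&=\sum_{i=1}^{r'}(\delta_i-1+2^j)(\mu_i-\mu_{i+1})\geq\sum_{i=1}^{r'}\mu_i+(2^j-1-\ell)\mu_1.
\end{align*}
By \eqref{eq:ell}, this proves \eqref{eq:claim}.
\end{proof}

\subsubsection{Bounded Contact Spaces Are Trivial}

\begin{lem}\label{lem:trivial}
Assume Condition \ref{con:supp} and $s=O(1)$. For large $m$ and generic $f$, every $N_i(f)$ lies in $\spn(f_1,\dots,f_r)$.
\end{lem}

\begin{proof}
The conclusion is constructible in $f$, so it suffices to prove it on a small ball of generic points. On such a ball, list holomorphic bases of $N_1,\dots,N_r$ as $g_1,\dots,g_s$. By Lemma \ref{lem:contact}(b), at each $f$ there are scalars $c_{kjl}$ with $g_k^2=\sum_{j,l}c_{kjl}f_jg_l$. The graded algebra
\[
\C[X_1,\dots,X_r,Y_1,\dots,Y_s]\Big/\Big(Y_k^2-\sum_{j,l}c_{kjl}X_jY_l:k\in[s]\Big)
\]
is generated as a $\C[X]$-module by the $2^s$ squarefree monomials in $Y$. Fix $g=g_k$. By the Cayley--Hamilton theorem, $R(f_1,\dots,f_r,g)=0$ for a homogeneous polynomial $R(X,Y)$ of degree at most $2^s$ that is monic in $Y$.

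Choose such an $R$ of least degree. Then $R_Y(f,g)\neq0$, since a multiple of the partial derivative $R_Y$ is monic of smaller degree. For each degree, the coefficients of $R$ solve a linear system that depends holomorphically on $f$. Pass to a smaller ball on which the coefficient matrices and augmented matrices of these systems have constant rank. There the least degree is constant, and $R$ can be chosen holomorphically in $f$.

Fix $f$ in this ball and $i\in[r]$. Since $R$ has $O(1)$ coefficients, their derivatives at $f$ vanish in all directions $w$ of a subspace $W\subset V_i$ of codimension $O(1)$. Differentiating $R(f,g)=0$ in these directions gives
\begin{equation}\label{eq:rho}
\rho_iw=\partial_wg\in V(m\Delta\cap\Z^D)\quad(w\in W),\qquad\text{where}\quad\rho_i=-\frac{R_{X_i}(f,g)}{R_Y(f,g)}.
\end{equation}
We show that the rational function $\rho_i(t)$ is constant when $m$ is large.

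Suppose that $\rho_i$ has a pole along an irreducible hypersurface $S$ of $(\C\setminus\{0\})^D$. By \eqref{eq:rho}, every $w\in W$ vanishes on $S$. As $D\geq2$, some coordinate $t_l$ is nonconstant on $S$. By density, $K_i$ has $\Omega(m)$ points on some line parallel to the $l$-th axis. So $W$ contains a nonzero element $t^\alpha\varphi(t_l)$ with $\varphi$ univariate. This element does not vanish on $S$, a contradiction. Hence $\rho_i$ is a Laurent polynomial.

Suppose that $\rho_i$ contains a monomial $t^\beta$ with $\beta\neq0$. Some facet of $\Delta$ has an outer normal $\eta$ with $\eta\cdot\beta>0$. By Condition \ref{con:supp}, $W$ contains a nonzero $w$ supported on the corresponding facet of $m\Delta$. Degrees in the direction $\eta$ add under multiplication, so $\rho_iw$ has an exponent outside $m\Delta$. This contradicts \eqref{eq:rho}.

All $\rho_i$ are therefore constants. Euler's identity gives $\sum_if_iR_{X_i}(f,g)+gR_Y(f,g)=0$, that is, $g=\sum_i\rho_if_i$. Repeating the argument for each $g_k$ on successively smaller balls completes the proof.
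\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos}]
By Lemmas \ref{lem:contact}(a), \ref{lem:bounded} and \ref{lem:trivial}, $g=\bm Cf$ for a constant matrix $\bm C$. For the points of Lemma \ref{lem:points}, the sums $\alpha_i+\alpha_j$, $i\leq j$, are distinct. So the products $f_if_j$, $i\leq j$, are independent when $f_i=t^{\alpha_i}$, and hence generically. Thus $\Phi(\bm Cf)=\Phi(f)$ forces $\bm C^\top\bm C=\bm I$. The $f_i$ are also independent, so $\bm C$ is real when $f$ and $g$ are.

Fix $i$. By Condition \ref{con:supp}, the nonempty sets among the $K_j\setminus K_i$ have distinct representatives. So the $f_j$ with $K_j\not\subset K_i$ are generically independent modulo $V_i$. Since $g_i\in V_i$, we get $C_{ij}=0$ unless $K_j\subset K_i$. The matrices with this property form an algebra, which therefore contains $\bm C^{-1}=\bm C^\top$. Hence $C_{ij}=0$ unless $K_i=K_j$.
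\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
(a) Apply Theorem \ref{thm:sos} to \eqref{eq:sos}. There are $r=2p+2q<2^{D+1}$ squares. Their supports are $\Gamma$ and its two subsets of even and odd coordinate sum, so Condition \ref{con:supp} holds.

To verify Condition \ref{con:room}(ii), we prove the following. If $p'\leq2^{D-1}$ and $p'+q'\leq2^D$, then there is an $f\in U'=(V^+\oplus V^-)^{p'}\oplus V^{q'}$ for which the map $h\mapsto\sum_jf_jh_j$ on $U'$ has a kernel of dimension $O(m^{D-1})$. The cases $(p',q')=(p+1,2q)$ and $(p,2q+1)$ then give the condition by restriction.

After multiplication by $\gamma$, the space $V$ is spanned by the functions $e^{\ii k\cdot\omega}$, $k\in\Gamma-c$. Let $V^\circ$ be the span of those with $k\in(-m/2,m/2)^D$. It has codimension $O(m^{D-1})$ and is invariant under $h\mapsto\check h$, where $\check h(\omega)=h(-\omega)$. For $\varepsilon\in\{\pm1\}^D$, put $e_\varepsilon=e^{\ii m\varepsilon\cdot\omega/2}\in V$. As in off-axis holography, the spaces $e_\varepsilon V^\circ$ occupy different open orthants of frequencies, so they are independent.

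Assign to each summand $V^+\oplus V^-$ its own antipodal pair $\{\varepsilon,-\varepsilon\}$, and take $f^\pm=e_\varepsilon\pm e_{-\varepsilon}$. With $h=h^++h^-$,
\[
f^+h^++f^-h^-=e_\varepsilon h+e_{-\varepsilon}\check h.
\]
Reserve $\varepsilon$ for this summand. This leaves $2^D-p'\geq q'$ sign vectors. Give each summand $V$ one of them, say $\varepsilon'$, and take $f=e_{\varepsilon'}$.

Now restrict all multipliers to $V^\circ$ and suppose that the sum vanishes. The reserved orthants show that all $h^\pm$ vanish. The other orthants then show that the remaining multipliers vanish. So the map is injective on a subspace of codimension $O(m^{D-1})$, as required. The real matrices allowed by Theorem \ref{thm:sos} are exactly the elements of $\mathcal G$.

(b) The polynomial \eqref{eq:sos} lies in a real space of dimension $(2m+1)^D$. If $p+2q\geq2^D$, the constant rank theorem gives, through almost every signal, a manifold of solutions of dimension at least $(2m+2)^D-(2m+1)^D$.

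If $p\geq2^{D-1}$, keep the complex channels fixed. The real channels contribute an even polynomial, which lies in a space of dimension $((2m+1)^D+1)/2$. This gives a manifold of solutions of dimension at least $((2m+2)^D-(2m+1)^D-1)/2$.

Both dimensions exceed $\dim\mathcal G$ for large $m$. \hfill$\square$

\section{Pure Quaternion Images}\label{sec:color}
The preceding proof gives no explicit size. For color images we now use a geometric argument that does. Let $\Gamma=\{0,\dots,m_1\}\times\{0,\dots,m_2\}$, with $d=(m_1+1)(m_2+1)$ pixels.

Write $\bm x=\bm a\mathtt u+\bm b\mathtt v\in\Q_p^\Gamma$, and let $\check{\bm a}$ denote $\bm a$ rotated by $180$ degrees. The orbit $\mathcal G\bm x$ consists of the images $\bm a'\mathtt u+\bm b'\mathtt v$ with
\[
\bm a'\in\{\pm\bm a,\ \pm\check{\bm a}\},\qquad \bm b'\in\{e^{\mathtt u\theta}\bm b,\ e^{\mathtt u\theta}\overline{\check{\bm b}}:\theta\in\R\}.
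\]
For the gray axis, the only continuous ambiguity is a global rotation of hue.

\begin{theorem}\label{thm:color}
Let $m_1,m_2\geq4$ and $I_{\bm x}=|\mathcal F\bm x|^2$.

\noindent{\rm(a)} Almost every $\bm x\in\Q_p^\Gamma$ is identifiable. More precisely, there is a constant $C_{\bm x}$ such that
\[
\dist(\bm y,\mathcal G\bm x)\leq C_{\bm x}\|I_{\bm y}-I_{\bm x}\|_{L^2([-\pi,\pi]^2)}\quad\text{for all }\bm y\in\Q_p^\Gamma.
\]

\noindent{\rm(b)} For almost every choice of $n\geq3d$ frequencies, the values of $I_{\bm x}$ at these frequencies determine $\mathcal G\bm x$ for almost every $\bm x\in\Q_p^\Gamma$. No choice of $n\leq3d-2$ frequencies has this property.

\noindent{\rm(c)} Almost no $\bm x\in\Q^\Gamma$ is identifiable among general quaternion images.
\end{theorem}

Here $U=V^+\oplus V^-\oplus V\oplus V$ and $f=(f^+,f^-,P,Q)$. Put $L=f^+V^++f^-V^-$, so that $\dim L\leq d$ and $T_f=L+PV+QV$. The key step is to compute the contact space of the chrominance.

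\begin{lem}\label{lem:chroma}
For generic $f$, if $g\in V$ and $gV\subset T_f$, then $g\in\spn(P,Q)$.
\end{lem}

\begin{proof}
For generic $f$, the set $Z=\{P=Q=0\}$ consists of $2m_1m_2$ simple points of $\C^2$. Note that $2m_1m_2>d$. We first establish three generic facts about restriction to $Z$.

\emph{Fact 1: any $d-2$ points of $Z$ impose independent conditions on $V$.}
For generic $P$, the curve $\{P=0\}\subset\mathbb P^1\times\mathbb P^1$ is irreducible. The space $V/\C P$ embeds it in $\mathbb P^{d-2}$, in no hyperplane, and $Q$ defines a generic hyperplane. So the fact follows from Proposition \ref{pro:gp}. In particular, $\dim V|_Z=d-2$, and only the elements of $\spn(P,Q)$ vanish on $Z$.

\emph{Fact 2: $L|_Z$ contains no indicator function of a single point.}
The pairs $(f,z)$ with $f$ generic and $z\in Z$ form an open subset of a vector bundle over $\C^2$. This set is irreducible of dimension $\dim U$. The pairs for which the indicator of $z$ lies in $L|_Z$ form a constructible subset. If this subset were dense, its complement would have smaller dimension. Then $L|_Z$ would contain every indicator for generic $f$, contradicting $\dim L<|Z|$. So the subset has smaller dimension, and a generic $f$ avoids its projection.

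\emph{Fact 3: $(L+t_1L)|_Z=\C^Z$.}
Simple zeros persist under perturbation, so one example with $2m_1m_2$ simple zeros suffices. Let $\varphi_l(\tau)=\prod_{k=1}^{m_l}(\tau-k)$, and take
\[
P=\varphi_1(t_1)\varphi_2(-t_2),\qquad Q=\varphi_1(-t_1)\varphi_2(t_2),\qquad f^++f^-=\varphi_1(-t_1)\varphi_2(-t_2).
\]
Then $Z=Z_0\cup(-Z_0)$ with $Z_0=[m_1]\times[m_2]$. The space $L$ consists of the even parts of $(f^++f^-)h$, $h\in V$. The factor $f^++f^-$ vanishes on $-Z_0$ and nowhere on $Z_0$, and $V$ interpolates arbitrary values on $Z_0$. So $L|_Z$ consists of all even functions on $Z$, and $(t_1L)|_Z$ consists of all odd functions.

Now suppose that $gV\subset T_f$ and $g\notin\spn(P,Q)$. Then $(gV)|_Z\subset L|_Z$ and $g|_Z\neq0$. If $g$ were nonzero at no more than $d-2$ points of $Z$, Fact 1 would put an indicator in $(gV)|_Z$, contradicting Fact 2. So $g$ is nonzero at more than $d-2$ points, and Fact 1 gives $\dim(gV)|_Z=d-2$. Consequently
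\[
L|_Z=(gV)|_Z+L'\quad\text{with}\quad\dim L'\leq2.
\]
The space $V+t_1V$ has dimension $(m_1+2)(m_2+1)$. It contains the four independent polynomials $P,Q,t_1P,t_1Q$, which vanish on $Z$. Fact 3 now gives
\[
2m_1m_2\leq\dim(V+t_1V)|_Z+2\dim L'\leq(m_1+2)(m_2+1).
\]
This says that $(m_1-2)(m_2-1)\leq4$, which is false for $m_1,m_2\geq4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:color}]
(a) Let $f$ be generic and $\Phi(g^+,g^-,P',Q')=\Phi(f)$. By Lemmas \ref{lem:contact}(a) and \ref{lem:chroma}, $(P',Q')^\top=\bm C(P,Q)^\top$ for a constant matrix $\bm C$. The difference $P'^2+Q'^2-P^2-Q^2$ is even, since the other squares are even. The odd parts of $P^2,PQ,Q^2$ are generically independent, as the example $P=1+t_1$, $Q=t_2^2(1+t_1)$ shows. Hence $\bm C^\top\bm C=\bm I$.

Put $\phi=f^++\ii f^-$ and $\psi=g^++\ii g^-$. What remains is the scalar equation $\psi(t)\psi(-t)=\phi(t)\phi(-t)$, which we treat as in \cite{hayes}. The generic polynomial $\phi\in V$ is irreducible. So $\psi(t)$ is a constant multiple of $\phi(t)$ or $\phi(-t)$, and the constant is $\pm1$. Thus $g^+=\pm f^+$ and $g^-=\pm f^-$. For real data $\bm C$ is real, which proves identifiability.

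The generic complex fiber of $\Phi$ has just been shown to have dimension one. So the differential of $\bm x\mapsto I_{\bm x}$ has rank $3d-1$ for almost every $\bm x$. Its kernel is then the tangent line of $\mathcal G\bm x$, and the same holds at every point of this compact orbit. Taylor expansion at the nearest point of the orbit gives the stated inequality for $\bm y$ near the orbit. For large $\|\bm y\|$ it follows from Parseval's identity, which gives $\|I_{\bm y}\|_{L^2}\geq\|\bm y\|^2$. On the remaining compact set it follows from identifiability.

(b) Fix $\bm x$. The nonzero polynomials $(I_{\bm y}-I_{\bm x})/\gamma^2$ form a semialgebraic set of dimension at most $3d-1$. Each has a zero set of dimension at most one in $\R^2$. So the $n$-tuples of points on which one of them vanishes form a set of dimension at most $3d-1+n$. This is less than $2n$ when $n\geq3d$. Fubini's theorem and (a) give the first claim.

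If $n\leq3d-2$, the constant rank theorem gives a solution manifold of dimension at least two through almost every $\bm x$, whereas $\dim\mathcal G=1$.

(c) Through almost every $\bm x\in\Q^\Gamma$ there is a solution manifold of dimension at least
\[
4d-(2m_1+1)(2m_2+1)=2m_1+2m_2+3>6=\dim\mathrm O(4).\qedhere
\]
\end{proof}

\begin{rem}
If the ordinary Fourier intensities of the red, green and blue channels are added on one detector, the type is $(3,0)$, and almost no large image is identifiable. That intensity is an even function of $\omega$. The QFT intensity also has an odd part, which asymptotically doubles the number of independent data. This is a precise advantage of the quaternion model when the channels overlap in one pattern. It is not a comparison with models that measure the channels separately or place them side by side, to which Hayes' theorem applies.
\end{rem}

\section{The Two-Sided Transform}\label{sec:two}
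For $\Gamma=\{0,\dots,m\}^2$, the two-sided QFT is
\[
\mathcal F_2\bm x(\omega)=\sum_{k\in\Gamma}e^{-\ii(k_1-m/2)\omega_1}\,\mathtt x_k\,e^{-\jj(k_2-m/2)\omega_2}.
\]
Its two axes do not commute, and this removes the continuous ambiguity.

\begin{theorem}\label{thm:two}
Let $m$ be sufficiently large. For almost every $\bm x\in\Q_p^\Gamma$, exactly $16$ images $\bm y\in\Q_p^\Gamma$ satisfy $|\mathcal F_2\bm y|=|\mathcal F_2\bm x|$. They are obtained by choosing a sign for each of the four real components of $\mathcal F_2\bm x$.
\end{theorem}

\begin{proof}
For $\chi\in\{0,1\}^2$, let $\Gamma_\chi=\{\alpha\in\Gamma:\alpha\equiv\chi\bmod2\}$ and $K_\chi=\Gamma\setminus\Gamma_\chi$. Expanding the exponentials into cosines and sines gives
\[
\mathcal F_2\bm x/\gamma=X_{00}-\ii X_{10}-X_{01}\jj+\ii X_{11}\jj,
\]
where $X_\chi$ is a polynomial in $t$ with exponents in $\Gamma_\chi$ and coefficients in $\Q_p$. The $X_\chi$ determine the Fourier transform of each color channel. By a dimension count, they range over all such polynomials.

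The spaces $\Q_p$, $\ii\Q_p$, $\Q_p\jj$, $\ii\Q_p\jj$ are the orthogonal complements of $1,\ii,\jj,\kk$, respectively. So each real component of $\mathcal F_2\bm x/\gamma$ omits exactly one parity class. These four components identify $\Q_p^\Gamma$ with the real points of $U=\bigoplus_\chi V(K_\chi)$, and $|\mathcal F_2\bm x|^2=\gamma^2\Phi(f)$.

Condition \ref{con:supp} holds, and $r=4<2^3$. To verify Condition \ref{con:room}(ii), fix an index $\chi_0$. Assign the four corners of $\Gamma$ to the four indices. Choose $\alpha_\chi\in K_\chi\cap K_{\chi_0}$ within sup-distance one of the corner assigned to $\chi$. Put $f_\chi=t^{\alpha_\chi}$ and $w=\sum_\chi f_\chi\in V(K_{\chi_0})$. Then
\[
\sum_\chi f_\chi h_\chi+wg=\sum_\chi t^{\alpha_\chi}(h_\chi+g).
\]
Restrict the exponents of $h_\chi$ and $g$ to $\{2,\dots,m-2\}^2$, which has codimension $O(m)$. The four terms on the right then have disjoint supports. If their sum vanishes, then $g=-h_\chi$ for every $\chi$, so $g\in\bigcap_\chi V(K_\chi)=\{0\}$ and all $h_\chi$ vanish. The kernel therefore has dimension $O(m)$.

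Since the supports $K_\chi$ are distinct, the matrix in Theorem \ref{thm:sos} is diagonal with entries $\pm1$. All $16$ such matrices give solutions, and these are distinct.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We have found the exact number of real and complex channels that one Fourier intensity pattern determines on a large cube. In the plane, the pure quaternion signals form the only identifiable type beyond the scalar ones. Both the one-sided and the two-sided QFT magnitudes determine almost every large color image up to an explicit group.

These are identifiability results, and several questions remain. We give no reconstruction algorithm, so the request in \cite{chenng} for a Fourier scheme with a guaranteed algorithm is answered only in its uniqueness part. The constant $C_{\bm x}$ in Theorem \ref{thm:color} is not estimated. The size thresholds in Theorems \ref{thm:main}, \ref{thm:sos} and \ref{thm:two} come from a compactness argument and are not explicit. For square color images, Theorem \ref{thm:color} starts at $5\times5$, the size $3\times3$ fails by counting ($27$ unknowns and $25$ equations), and the size $4\times4$ is undecided. Finally, convex supports that are not centrally symmetric have a larger constraint ratio, and it would be interesting to find their threshold.

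\appendix[Auxiliary Results]

The first lemma supplies exponents with no special arithmetic relations.

\begin{lem}\label{lem:points}
Assume Condition \ref{con:supp}, and let $\lambda\to\infty$ along a sequence of values of $m$. One can choose $\alpha_i\in K_i$ with the following property. For each fixed list of linearly independent $\xi^1,\dots,\xi^\ell\in\Z^r$, the vectors $v_k=\sum_i\xi_i^k\alpha_i$ satisfy, for all large $m$ in the sequence:

\noindent{\rm(a)} If $\ell\leq D$, they are linearly independent.

\noindent{\rm(b)} If $\ell=1$, every line parallel to $v_1$ contains at most $\lambda$ points of $m\Delta\cap\Z^D$.

\noindent{\rm(c)} If $\ell=D+1$ and $\Lambda$ is the lattice they generate, then $|\det(v_1,\dots,v_D)|\geq m^D[\Z^D:\Lambda]/\lambda$.
\end{lem}

\begin{proof}
Choose the $\alpha_i$ independently and uniformly from the $K_i$, and fix a list. The $v_k$ lie in a box $B=[-Cm,Cm]^D$. Each value of $(v_1,\dots,v_\ell)$ has probability $O(m^{-D\ell})$, as one sees by conditioning on the $\alpha_i$ outside a nonzero maximal minor of the list. We show that only $o(m^{D\ell})$ integer tuples in $B$ violate the conclusion.

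(a) A proper subspace contains $O(m^{D-1})$ integer points of $B$.

(b) A line parallel to $v$ contains $O(1+m\gcd(v)/\|v\|)$ points of $m\Delta\cap\Z^D$. There are $o(m^D)$ vectors with $\|v\|\leq m\lambda^{-1/3}$. Since $D\geq2$, the number of nonzero $v\in B$ with $\gcd(v)>\lambda^{1/3}$ is at most $\sum_{h>\lambda^{1/3}}O((m/h)^D)=o(m^D)$. For all other $v$, the line contains $O(\lambda^{2/3})$ points.

(c) The zero set of the determinant has measure zero. By rescaling $B$, the tuples with $|\det(v_1,\dots,v_D)|\leq m^D\lambda^{-1/2}$ form a fraction $o(1)$.

A lattice $\Lambda$ with $D$ independent vectors in $B$ has a fundamental domain of diameter $O(m)$. It therefore has $O(m^D/[\Z^D:\Lambda])$ points in $B$. So the number of tuples generating a lattice of finite index greater than $\lambda^{1/2}$ is at most
\[
O\big(m^{D(D+1)}\big)\sum_{\Lambda:\,[\Z^D:\Lambda]>\lambda^{1/2}}[\Z^D:\Lambda]^{-(D+1)}.
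\]
By the Hermite normal form, the sum over all sublattices of finite index is $\zeta(2)\cdots\zeta(D+1)<\infty$. Its tail is thus $o(1)$, and all remaining tuples satisfy (c).

Each list therefore fails with probability $o(1)$. There are countably many lists, and a diagonal choice completes the proof.
\end{proof}

The second lemma is a weighted and relative version of Freiman's lemma. It is proved by the usual removal of a vertex (see \cite[Section 5.2]{tv}).

\begin{lem}\label{lem:freiman}
Let $X$ be a finite nonempty subset of a real vector space, with weights $\mu(x)\geq0$ of total $\mu(X)$. Let $\nu$ be a function on $X+X$ with $\nu(x+y)\geq\mu(x)+\mu(y)$ for all $x,y\in X$.

\noindent{\rm(a)} If $F$ is a linear subspace and $e=\dim\big((\spn X+F)/F\big)$, then $\sum_{z\in(X+X)\setminus F}\nu(z)\geq e\,\mu(X)$.

\noindent{\rm(b)} If also $\nu(2x)\geq\kappa\mu(x)$ for all $x\in X$, then $\sum_{z\in X+X}\nu(z)\geq(\dim\spn X-1+\kappa)\,\mu(X)$.
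\end{lem}

\begin{proof}
We use induction on $|X|$. Both parts are clear for one point. For a vertex $v$ of the convex hull of $X$, put $X'=X\setminus\{v\}$. On each edge through $v$, take the point $y_l\in X'$ nearest to $v$. The sums $2v$ and $v+y_l$ are distinct, and none lies in $X'+X'$. The points $v,y_1,y_2,\dots$ have the same affine hull as $X$.

(a) We may assume $e\geq1$ and choose $v\notin F$. If $v\in\spn X'+F$, then $X'$ has the same value of $e$. The sums $2v,v+y_l$ span $\spn X$, so at least $e$ of them lie outside $F$. Each contributes at least $\mu(v)$, which completes this case.

Otherwise $X'$ has value $e-1$. The $|X|\geq e$ sums in $v+X$ lie outside $\spn X'+F$, and contribute at least $e\mu(v)+\mu(X')$. Adding $(e-1)\mu(X')$ gives the claim.

(b) Let $\delta\geq\dim\spn X-1$ be the affine dimension of $X$. We prove the bound $(\delta+\kappa)\mu(X)$. If $X'$ has affine dimension $\delta$, use that at least $\delta$ edges pass through $v$. The sums $2v,v+y_l$ then contribute at least $(\delta+\kappa)\mu(v)$.

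Otherwise $X'$ has affine dimension $\delta-1$. All sums in $v+X$ lie outside $X'+X'$, and they contribute at least $(\delta+\kappa)\mu(v)+\mu(X')$. Adding $(\delta-1+\kappa)\mu(X')$ gives the claim.
\end{proof}

\end{document}
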